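# A scalar proof of self-concordance for the semidefinite volumetric barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Anstreicher's self-concordance theorems for the volumetric and combined volumetric-logarithmic barriers of a strictly feasible linear matrix inequality with $n$ linearly independent coefficient matrices of order $m$. Along any line, the volumetric barrier agrees to third order with a sum of $n$ scalar functions, each governed by three moments of a bounded random variable. Both theorems then follow from one completed square and the Cauchy–Schwarz inequality. The argument also lowers the parameter $225\,m^{1/2}n$ of the scaled volumetric barrier to $4\,m^{1/2}n$ and, for $n<m$, the parameter $450\,(mn)^{1/2}$ of the scaled combined barrier to $8\,(mn)^{1/2}$.

*Key words.* Self-concordant barrier, volumetric barrier, linear matrix inequality.

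## 1. Introduction

Our subject is the volumetric barrier $V$ of the set
$$\mathcal S=\Big\{x\in\mathbb R^n \;\Big|\; \sum_{i=1}^n x_iA_i\succeq C\Big\},$$
where $A_1,\dots,A_n$ and $C$ are symmetric $m\times m$ matrices. Throughout, the $A_i$ are linearly independent and the inequality is strictly feasible. For polyhedra, $V$ is due to Vaidya (1996), and its combination with the logarithmic barrier is due to Vaidya and Atkinson (1993). Nesterov and Nemirovskii (1994, §5.5) carried both constructions over to matrix inequalities and obtained self-concordance parameters $O(m^{1/2}n)$ and $O((mn)^{1/2})$. For an algorithmic use of the combined barrier, see Huang et al. (2022).

Anstreicher (2000) simplified the analysis and made the constants explicit. He proved the parameters $225\,m^{1/2}n$ and, for $n<m$, $450\,(mn)^{1/2}$, matching his polyhedral results (Anstreicher 1997). His is the simplest earlier proof known to us, and we rely on his account of the original one. He expresses three derivatives of $V$ through Kronecker products and an $m^2\times m^2$ projection, and compares them with an auxiliary approximate Hessian. He then bounds that matrix from below by means of two optimization problems, one of which is solved in Anstreicher (1996).

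Here we prove both theorems, with $4$ in place of $225$, without computing the gradient or Hessian of $V$. The proof rests on three observations.

- In a suitable basis, Hadamard's determinant inequality is an equality up to an error $O(t^4)$ along a given line $x+t\xi$. Self-concordance involves only three derivatives, so the determinant defining $V$ may be replaced by the product of its diagonal entries.
- Each diagonal entry equals $\mathbb E(1+tL)^{-2}$ for a bounded random variable $L$. This form is the same for polyhedral and semidefinite constraints, which explains why the two cases give the same constants.
- The logarithmic barrier is a sum of terms of the same kind, with $L$ constant. One scalar lemma therefore handles both barriers.

Several ingredients are borrowed. We keep Anstreicher's plan of bounding the third derivative by a spectral norm times the second derivative, and then bounding that norm by the second derivative. Orthonormal matrices $U_k$ and their diagonal entries in an eigenbasis of the direction also appear in his proof (Anstreicher 2000, Theorem 5.4). Diagonalizing along a line is the usual way to treat the logarithmic barrier, and identity (2) below is the parameter formula of Feynman (1949).

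The closest recent work is that of Song and Zhang (2026), who construct a different barrier with parameter $O(n\ln^2(2mn))$. It is defined by minimizing over a matrix weight, and its formula would reduce to $V$ if its exponent were set to one. Their analysis uses exponential curves, a curvature bound for trace powers, and the standard principle that a first-order accurate minimizer determines an optimal value to third order. Lemma 2.1 below can be viewed as an elementary instance of that principle. We use no result from these papers.

Section 2 contains two elementary lemmas, and §3 states the theorems. In §4 we reduce $V$ to scalar functions, and in §5 we deduce self-concordance.

## 2. Preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the spectral norm, and $\mathbb E$ for expectation. Two standard facts are needed. First, if $M\succ0$ and $N$ is symmetric, the spectral theorem applied to $M^{-1/2}NM^{-1/2}$ gives a nonsingular $G$ with
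$$G^TMG=I,\qquad G^TNG\ \text{ diagonal}. \tag{1}$$
Second, direct integration shows that for $a,b>0$,
$$\frac1{ab}=\int_0^1\frac{d\theta}{(\theta a+(1-\theta)b)^2}. \tag{2}$$

**Lemma 2.1.** *Let $M(t)$ be a smooth family of symmetric $n\times n$ matrices with $M(0)\succ0$. There is a basis $\eta_1,\dots,\eta_n$ of $\mathbb R^n$, orthonormal for the inner product defined by $M(0)$, such that as $t\to0$,*
$$\ln\det M(t)=\ln\det M(0)+\sum_{k=1}^n\ln\big(\eta_k^TM(t)\eta_k\big)+O(t^4).$$

*Proof.* Apply (1) to $M(0)$ and $M'(0)$, and let the $\eta_k$ be the columns of $G$. The matrix $N(t)=G^TM(t)G$ has diagonal entries $1+O(t)$ and off-diagonal entries $O(t^2)$. In the expansion of $\det N(t)$ over permutations, every term except the diagonal product has at least two off-diagonal factors. Hence
$$\frac{\det M(t)}{\det M(0)}=\det N(t)=\prod_{k=1}^n N_{kk}(t)+O(t^4).$$
Take logarithms. $\square$

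For a bounded real random variable $L$ and $t$ near $0$, define
$$\psi_L(t)=\tfrac12\ln\mathbb E\,(1+tL)^{-2}.$$

**Lemma 2.2.** *If $|L|\le\beta$, the derivatives of $\psi=\psi_L$ at $t=0$ satisfy*
$$(\psi')^2\le\mathbb EL^2\le\psi'',\qquad |\psi'''|\le4\beta\,\psi''.$$

*Proof.* Put $\mu_p=\mathbb EL^p$. Taking half the logarithm of
$$\mathbb E(1+tL)^{-2}=1-2\mu_1t+3\mu_2t^2-4\mu_3t^3+O(t^4)$$
gives
$$\psi'=-\mu_1,\qquad \psi''=3\mu_2-2\mu_1^2,\qquad \psi'''=-12\mu_3+18\mu_1\mu_2-8\mu_1^3. \tag{3}$$
The first claim follows from $\mu_1^2\le\mu_2$. For the second, complete the square:
$$-\psi'''=12\,\mathbb E\big[L\,(L-\tfrac34\mu_1)^2\big]+\tfrac54\mu_1^3 .$$
Since $|L|\le\beta$ and $|\mu_1|\le\beta$,
$$|\psi'''|\le\beta\Big(12\,\mathbb E(L-\tfrac34\mu_1)^2+\tfrac54\mu_1^2\Big)=\beta\,(12\mu_2-10\mu_1^2)\le4\beta\,\psi''.\qquad\square$$

## 3. Main results

Set
$$B(\eta)=\sum_{i=1}^n\eta_iA_i,\qquad S(x)=B(x)-C,\qquad \mathcal S=\{x\mid S(x)\succeq0\}.$$
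By strict feasibility, the interior of $\mathcal S$ is $\{x\mid S(x)\succ0\}$. The logarithmic barrier is $f(x)=-\ln\det S(x)$. With $S=S(x)$, its Hessian $H(x)$ is given by
$$\eta^TH(x)\eta=\operatorname{tr}\big(S^{-1}B(\eta)S^{-1}B(\eta)\big)=\|S^{-1/2}B(\eta)S^{-1/2}\|^2. \tag{4}$$
This form is positive definite because the $A_i$ are independent. The volumetric and combined barriers are
$$V(x)=\tfrac12\ln\det H(x),\qquad V_\rho(x)=V(x)+\rho f(x)\quad(\rho\ge0).$$

Once an interior point $x$ and a direction $\xi$ are fixed, $F',F'',F'''$ denote the derivatives of $t\mapsto F(x+t\xi)$ at $t=0$. A convex $C^3$ function $F$ on the interior of $\mathcal S$ is a *$\vartheta$-self-concordant barrier* for $\mathcal S$ if it tends to infinity along every sequence converging to a boundary point, and for all $x$ and $\xi$,
$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\vartheta F''. \tag{5}$$
When the Hessian is positive definite, as it will be here, the second condition is equivalent to $\nabla F(x)\nabla^2F(x)^{-1}\nabla F(x)^T\le\vartheta$.

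**Theorem 3.1.** *Suppose that $A_1,\dots,A_n$ are linearly independent and that $S(x)\succ0$ for some $x$. Let $\rho\ge0$ and*
$$\kappa=\Big(\frac{m}{1+2\rho m}\Big)^{1/2}.$$
*For every $\gamma\ge4\kappa$, the function $\gamma V_\rho$ has positive definite Hessian and is a $\gamma(n+\rho m)$-self-concordant barrier for $\mathcal S$.*

**Corollary 3.2.** *Under the same assumptions on $\mathcal S$, let $c\ge4$.*

1. *The function $c\,m^{1/2}V$ is a $c\,m^{1/2}n$-self-concordant barrier for $\mathcal S$.*
2. *If $n<m$ and $\rho=(n-1)/(m-1)$, then $c\,(m/n)^{1/2}V_\rho$ is a $2c\,(mn)^{1/2}$-self-concordant barrier for $\mathcal S$.*

With $c=225$, the two parts are exactly Theorems 3.1 and 3.2 of Anstreicher (2000).

## 4. The volumetric barrier along a line

Fix $x$ with $S(x)\succ0$, and fix $\xi\ne0$. By (1), there is a nonsingular $G$ with
$$G^TS(x)G=I,\qquad G^TB(\xi)G=\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_m).$$
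Put
$$\beta=\max_i|\lambda_i|>0,\qquad s_2=\sum_i\lambda_i^2,\qquad s_4=\sum_i\lambda_i^4,\qquad \bar B(\eta)=G^TB(\eta)G.$$
For $|t|<1/\beta$ we have $S(x+t\xi)^{-1}=G(I+t\Lambda)^{-1}G^T$, so (4) becomes
$$\eta^TH(x+t\xi)\eta=\sum_{i,j=1}^m\frac{\bar B(\eta)_{ij}^2}{(1+t\lambda_i)(1+t\lambda_j)}. \tag{6}$$

**Theorem 4.1.** *There are random variables $L_1,\dots,L_n$ with $|L_k|\le\beta$ such that*
$$V(x+t\xi)=V(x)+\sum_{k=1}^n\psi_{L_k}(t)+O(t^4),\qquad \sum_{k=1}^n\mathbb EL_k^2\ge\frac{s_4}{s_2}.$$

*Proof.* Take the basis $\eta_1,\dots,\eta_n$ that Lemma 2.1 provides for $M(t)=H(x+t\xi)$, and put $U_k=\bar B(\eta_k)$. By (6) at $t=0$, the numbers $(U_k)_{ij}^2$ sum to one for each $k$. Draw a pair $(i,j)$ with probability $(U_k)_{ij}^2$, draw $\theta$ independently and uniformly from $[0,1]$, and let
$$L_k=\theta\lambda_i+(1-\theta)\lambda_j.$$
Then $|L_k|\le\beta$, and (2) and (6) give
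$$\eta_k^TH(x+t\xi)\eta_k=\mathbb E(1+tL_k)^{-2}.$$
The expansion of $V$ is now the conclusion of Lemma 2.1.

For the inequality, write $\xi=\sum_ka_k\eta_k$. Then $\Lambda=\sum_ka_kU_k$. Orthonormality and (6) give $\sum_ka_k^2=\xi^TH(x)\xi=s_2$. By Cauchy–Schwarz,
$$\lambda_i^2=\Big(\sum_ka_k(U_k)_{ii}\Big)^2\le s_2\sum_k(U_k)_{ii}^2 .$$
When the pair drawn is $(i,i)$, we have $L_k=\lambda_i$. Keeping only these pairs,
$$\sum_k\mathbb EL_k^2\ge\sum_i\lambda_i^2\sum_k(U_k)_{ii}^2\ge\frac{s_4}{s_2}.\qquad\square$$

## 5. Self-concordance

We first check the behavior at the boundary.

**Lemma 5.1.** *If interior points $x$ converge to a boundary point of $\mathcal S$, then $V_\rho(x)\to\infty$ for every $\rho\ge0$.*

*Proof.* The matrices $S=S(x)$ converge to a singular matrix, so $f(x)\to\infty$. It remains to treat $V$.

By (4), $\eta^TH(x)\eta\ge\|B(\eta)\|^2/|S|^2$. Since $B$ is injective and $|S|$ is bounded, all eigenvalues of $H(x)$ stay above a positive constant. Now fix $x^0$ with $S(x^0)\succ0$. The vectors $\eta=x^0-x$ are bounded, while
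$$\eta^TH(x)\eta=\|S^{-1/2}S(x^0)S^{-1/2}-I\|^2\to\infty$$
because $|S^{-1}|\to\infty$. So the largest eigenvalue of $H(x)$ tends to infinity, and therefore so does $\det H(x)$. $\square$

*Proof of Theorem 3.1.* Fix $x$ and $\xi\neq0$ as in §4. Let $L_1,\dots,L_n$ be given by Theorem 4.1, and let $L_{n+i}$ be the constant $\lambda_i$ for $i=1,\dots,m$. Then
$$f(x+t\xi)=f(x)-\sum_{i=1}^m\ln(1+t\lambda_i)=f(x)+\sum_{i=1}^m\psi_{L_{n+i}}(t).$$
With weights $w_k=1$ for $k\le n$ and $w_k=\rho$ for $k>n$, it follows that
$$V_\rho(x+t\xi)=V_\rho(x)+\sum_{k=1}^{n+m}w_k\psi_{L_k}(t)+O(t^4).$$
These functions are smooth near $t=0$, so the first three derivatives of $V_\rho$ are those of the sum.

Apply Lemma 2.2 to each term. Using Cauchy–Schwarz in (7) and Theorem 4.1 in (9), we get
$$(V_\rho')^2\le\Big(\sum_kw_k\Big)\sum_kw_k(\psi_{L_k}')^2\le(n+\rho m)\,V_\rho'', \tag{7}$$
$$|V_\rho'''|\le4\beta\,V_\rho'', \tag{8}$$
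$$V_\rho''\ge\sum_kw_k\,\mathbb EL_k^2\ge\frac{s_4}{s_2}+\rho s_2>0. \tag{9}$$
In particular, the Hessian of $V_\rho$ is positive definite. Square (9) and use $s_2^2\le ms_4$ and $s_4\ge\beta^4$:
$$(V_\rho'')^2\ge\frac{s_4^2}{s_2^2}+2\rho s_4\ge\Big(\frac1m+2\rho\Big)s_4\ge\frac{\beta^4}{\kappa^2}.$$
Thus $\beta\le(\kappa V_\rho'')^{1/2}$. For $F=\gamma V_\rho$ with $\gamma\ge4\kappa$, inequalities (8) and (7) now give
$$|F'''|\le4(\kappa/\gamma)^{1/2}(F'')^{3/2}\le2(F'')^{3/2},\qquad (F')^2\le\gamma(n+\rho m)F''.$$
These are the conditions (5), and Lemma 5.1 supplies the boundary condition. $\square$

*Proof of Corollary 3.2.* For part 1, take $\rho=0$, so that $\kappa=m^{1/2}$. In part 2 we have $n-1\le\rho m\le n$. Hence $1+2\rho m\ge n$, which gives $\kappa\le(m/n)^{1/2}$, and also $n+\rho m\le2n$. Apply Theorem 3.1 with $\gamma=c\,(m/n)^{1/2}$. $\square$

**Remark.** No constant smaller than $4$ works in (8) for all $m$, even for polyhedra with $n=1$ and $\rho=0$. Let $1/\varepsilon$ be a positive integer, let $m=1+\varepsilon^{-3}$, and take
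$$S(x)=\operatorname{Diag}(1+x,\,1+\varepsilon x,\dots,1+\varepsilon x).$$
At $x=0$ and $\xi=1$ we have $\beta=1$. The variable $L_1$ equals $1$ with probability $\varepsilon/(1+\varepsilon)$ and equals $\varepsilon$ otherwise. By (3), $V''=3\varepsilon+O(\varepsilon^2)$ and $V'''=-12\varepsilon+O(\varepsilon^2)$, so the ratio $|V'''|/V''$ tends to $4$. We do not claim that the multiplier $4\kappa$ in Theorem 3.1 is optimal.
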